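# Optimising Lipschitz Utilities in MORL by Policy Switching: The Cost of Planning and the Cost of Pre-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When a non-linear utility is applied to the return of each episode (the ESR criterion), greedy switching between pre-trained policies can stay far from the optimum. We study what it costs to close this gap. We consider known finite multi-objective MDPs with rewards in $[0,1]^m$ and horizon $T$, utilities that are Lipschitz in the maximum norm, and a normalised additive error $\varepsilon$. We give a deterministic algorithm that builds an $\varepsilon$-optimal switching policy from policies returned by an ordinary single-objective solver. It uses

$$(C/\varepsilon)^m\cdot\mathrm{poly}\big(|\mathcal S|,|\mathcal A|,m,\min(T,1/\varepsilon),\log(1/\varepsilon)\big)$$

solver calls and exact real operations, where $C$ and the degree of the polynomial are absolute constants. The best earlier guarantee that we know of grows like $(T/\varepsilon)^m$. For planners that access the utility by evaluation and return a stand-alone policy, the factor $(C/\varepsilon)^m$ is necessary, up to the value of $C$ and a logarithm. Under the Strong Exponential Time Hypothesis, estimating the optimal value needs exponent at least $m-1$ even for the max-min utility. Finally, making the greedy rule of Chouaki et al. $\varepsilon$-optimal for all monotone Lipschitz utilities requires $\exp((\Theta(1)/\varepsilon)^m)$ pre-trained deterministic policies in the worst case. That many suffice if they may depend on the history.

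## 1 Introduction

In multi-objective reinforcement learning (MORL), an agent collects a vector of rewards and a user's utility function says how its components are traded off [Roijers *et al.*, 2013]. Linear utilities lead back to single-objective problems. Non-linear utilities of the *expected* return can be served by mixing the solutions of such problems [Vamplew *et al.*, 2009]. The difficult case is the Expected Scalarised Return (ESR), where the utility is applied to each episode and the best action depends on the reward already collected.

Chouaki *et al.* [2026] ask whether policies produced by single-objective methods can be recombined to serve a utility revealed at deployment. For ESR they propose a greedy switching rule and prove that it is at least as good as every member of the portfolio. They also show that it can be far from optimal. Two remedies suggest themselves: plan the switches once the utility is known, or pre-train a portfolio rich enough for the greedy rule to succeed. We determine the worst-case exponent of both.

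A Lipschitz utility of $m$ objectives is described to accuracy $\varepsilon$ by a table of about $\varepsilon^{-m}$ values. Existing planners need a much finer table, because they round the accumulated return at each step and the errors add up. We show that the coarse table is enough. We replace rounding by an interpolation with signed weights, which is exact on suitably blurred return distributions. The resulting model is not an MDP, but its non-negative flows can be optimised quickly and then executed in the real environment.

Our results, for known finite models, bounded rewards and Lipschitz utilities, are as follows.

- We compute an $\varepsilon$-optimal switching policy at cost $(C/\varepsilon)^m$ times a polynomial of fixed degree, and the cost stays bounded as the horizon grows (Theorem 12). The same algorithm comes within $\varepsilon$ of the best switching policy over any given portfolio (Corollary 13).
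- We prove a nearly matching lower bound on the number of utility evaluations needed to produce a stand-alone policy (Theorem 14), and a conditional lower bound for the max-min utility (Proposition 15).
- We show that the *logarithm* of the worst-case portfolio size needed by the greedy rule is $(\Theta(1)/\varepsilon)^m$, for deterministic history-dependent members (Theorem 16). For that rule, pre-training for all utilities is exponentially more expensive than planning for one.

## 2 Background and Related Work

### 2.1 Multi-Objective Markov Decision Processes

A MO-MDP has states $\mathcal S$, actions $\mathcal A$, a transition kernel $P$, a reward $\mathbf r(s,a)\in\mathbb R^m$, an initial distribution $\mu$, a discount factor $\gamma\in(0,1]$ and a horizon $T\in\{1,2,\dots\}\cup\{\infty\}$. The available actions may depend on the state, and $\Omega$ is the set of available state-action pairs.

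For real $t\ge0$ put $w(t)=\gamma^t\mathbf 1\{t<T\}$. The return and the effective horizon are

$$\mathbf G=\sum_{t\ge0}w(t)\,\mathbf r_t,\qquad H=\sum_{t\ge0}w(t).$$

We let the process continue after time $T$ with zero weight. Unless stated otherwise, policies may be randomised and history-dependent.

### 2.2 The ESR Criterion

Let $\mathrm{ESR}(\pi,u)=\mathbb E_\pi[u(\mathbf G)]$ and $\mathrm{OPT}=\sup_\pi\mathrm{ESR}(\pi,u)$. If $u$ is $L$-Lipschitz for the maximum norm, we call $\pi$ *$\varepsilon$-optimal* when

$$\mathrm{ESR}(\pi,u)\ge\mathrm{OPT}-\varepsilon LH.$$

### 2.3 Single-Objective Solvers

A *solver call* takes a scalar reward on $\Omega$ and a discount factor in $[0,1)$. It returns a deterministic stationary policy that is optimal from every state under the kernel $P$. Linear programming is one implementation.

Besides solver calls, we count arithmetic operations, comparisons and evaluations of elementary functions on exact real numbers. We do not analyse finite precision.

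### 2.4 Related Work

**Planning for ESR.** Adding the accumulated return to the state restores dynamic programming [Bäuerle and Rieder, 2014]. The closest work is the Reward-Aware Value Iteration of Peng *et al.* [2025], which rounds this extra state. For $\gamma=1$ and in our normalisation, its stated cost is $O(|\mathcal S|^2|\mathcal A|(mT/\varepsilon)^m)$. For scalar returns, Lazzati and Metelli [2025] solve a linear program over a rounded state, and Bertrand *et al.* [2026] give pseudo-polynomial algorithms based on automata.

Unbiased rounding [Kushner and Dupuis, 2001] makes the errors add in quadrature. A routine variance calculation then gives grids of about $\min(\sqrt T/\varepsilon,\,1/\varepsilon^2)^m$ points. For long horizons this is still about the square of the size that we use.

**Portfolios and switching.** For a fixed number of objectives, Pareto sets have approximations of size polynomial in $1/\varepsilon$ [Papadimitriou and Yannakakis, 2000]. Röpke *et al.* [2023] study solution sets made of return distributions. Switching at geometrically distributed times was used for linear objectives by Thakoor *et al.* [2022]. We use it to shorten the horizon.

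**Origins of the tools.** Our relaxation is related to approximate linear programming [de Farias and Van Roy, 2003] and to moment relaxations of optimal control [Lasserre *et al.*, 2008]. Smoothing a value function while preserving a Bellman inequality is a device of Krylov [2000]. Li and Deshpande [2011] use Fourier approximations of the utility in non-adaptive problems. We also use a de la Vallée Poussin kernel, rank-one lattices [Kämmerer, 2014], smoothed maxima [Nesterov, 2005] and the Frank–Wolfe method [Jaggi, 2013].

## 3 Switching Policies

### 3.1 Intra-Episode Switching

**Definition 1 (Switching policy).** *A switching policy over a finite portfolio $\Pi$ selects a member of $\Pi$ at each step and plays that member's action. The selection may depend on the history and on private randomness.*

This is broader than the definition of Chouaki *et al.*, whose selection is a function of the time, the state and the accumulated return. Their greedy rule is the following special case.

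**Definition 2 (ESR switching rule).** *At each step, select a member that maximises the conditional expectation of $u(\mathbf G)$ when that member is followed until the end of the episode.*

Two assumptions are in force throughout.

**Assumption 3.** *The MO-MDP is finite and known, its rewards lie in $[0,1]^m$, and $H<\infty$.*

**Assumption 4.** *The utility is $L$-Lipschitz on $[0,H]^m$ for the maximum norm, with $L>0$ known, and it can be evaluated at any point.*

The algorithm needs neither monotonicity nor concavity. All our lower bounds use monotone utilities.

### 3.2 Switching at Random Times

Fix $p\in(0,1]$. After each action, *mark* the step with probability $p$, independently of everything else. A *stage* is a run of steps that ends at a mark.

Let $Q_s$ be the set of possible laws of the marked pair $\omega\in\Omega$ in a stage that starts at $s$. These laws are the normalised occupancy measures for the discount factor $1-p$. Hence $Q_s$ is the convex hull of the laws produced by deterministic stationary policies [Altman, 1999, Chapter 3]. A linear function is maximised over $Q_s$ by one solver call and one linear system.

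Let $\mathbb T^m=(\mathbb R/\mathbb Z)^m$. Write $|z_i|$ for the distance from $z_i$ to the nearest integer, and $\|z\|=\max_i|z_i|$. Define

$$f(z)=\frac{u(2H|z_1|,\dots,2H|z_m|)}{2LH},\qquad v_j(\omega)=\frac{w(j/p)\,\mathbf r(\omega)}{2pH}\bmod1.$$

The function $f$ is 1-Lipschitz on $\mathbb T^m$, and $f(\mathbf G/2H)=u(\mathbf G)/2LH$.

**Definition 5 (Staged problem).** *Start at $s_0\sim\mu$ and position $z_0=0$. At stage $j=0,\dots,n-1$, choose $q\in Q_{s_j}$. Then $\omega_j\sim q$, $s_{j+1}\sim P(\cdot\mid\omega_j)$ and $z_{j+1}=z_j+v_j(\omega_j)$. The payoff is $f(z_n)$.*

Let $V_j^*(s,z)$ be the optimal values, which are 1-Lipschitz in $z$, and put $W=\sum_s\mu(s)V_0^*(s,0)$. A strategy for this problem is implemented as a switching policy: at the start of each stage, draw a stationary policy from a mixture that represents $q$.

**Lemma 6 (Shortening the horizon).** *Let $\eta\in(0,1)$. If $T\le m/\eta^4$, take $n=T$ and $p=1$. Otherwise take $n=\lceil m/\eta^4\rceil$ and $p=\min(1,n\eta/H)$. Then $\mathrm{OPT}\le LH(2W+11\eta)$. Moreover, a strategy with expected payoff $W'$ is implemented by a switching policy whose ESR is at least $LH(2W'-11\eta)$.*

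The marked rewards form a sample from which the whole return can be estimated. The proof is in Appendix A.1.

## 4 Planning the Switches to Optimise ESR

We first construct a coarse set of positions on which translations can be carried out without error. We then define plans on this set, and show that good plans exist, can be executed and can be found.

### 4.1 Exact Translations on a Coarse Lattice

**Lemma 7 (Blurring and interpolation).** *Let $K\ge2$ be an integer and $\delta=23/K$. There are a cyclic subgroup $Y\subset\mathbb T^m$ with $N\le2(27K)^m$ points and even real trigonometric polynomials $\varphi\ge0$ and $\kappa$ such that, for all $x,z\in\mathbb T^m$:*

*(a) $\varphi(\cdot-x)$ is a probability density on $\mathbb T^m$, and $\varphi(\cdot-x)/N$ is a probability distribution on $Y$. Under each of them, the mean distance to $x$ is at most $\delta$.*

*(b) $\sum_{y\in Y}\kappa(y-x)\,\varphi(y-z)=\varphi(x-z)$.*

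*(c) $\sum_{y\in Y}|\kappa(y-x)|\le3^m$.*

*The set $Y$, and the values of $\varphi$ and $\kappa$ on any translate of $Y$, can be computed in $N\cdot\mathrm{poly}(m,\log N)$ operations.*

Blurring by $\varphi$ costs $\delta$ once. After that, (b) lets us translate by arbitrary vectors, any number of times, with no further error. The proof is in Appendix A.2.

### 4.2 Plans and Their Execution

We begin with a crude solution. Round each $v_j(\omega)$ to a nearest point of $Y$, which by Lemma 7(a) moves it by at most $\delta$. Backward induction solves the rounded problem on $\mathcal S\times Y$ with $nN$ solver calls. Call its values $\hat V_j$, and put $\Delta=2(n+1)\delta$.

The *fallback strategy* rounds the current position to $Y$ and then plays optimally for the rounded problem. Rounded and true positions drift apart by at most $\delta$ per stage, so

$$|\hat V_j-V_j^*|\le n\delta\ \text{ on }\mathcal S\times Y,\quad\text{and the fallback earns at least }V_j^*(s,z)-\Delta\text{ from any }(j,s,z).\tag{1}$$

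Our aim is to remove the factor $n$ from this error without refining $Y$.

**Definition 8 (Plan).** *A plan $X$ specifies, for $j=0,\dots,n$, a probability distribution $\lambda_j$ on $\mathcal S\times Y$ and choices $q_{j,s,y}\in Q_s$. Its inflows are $\iota_0(s,y)=\mu(s)\varphi(y)/N$ and*

$$\iota_{j+1}(s',y')=\sum_{s,y,\omega}\lambda_j(s,y)\,q_{j,s,y}(\omega)\,P(s'\mid\omega)\,\kappa\big(y'-y-v_j(\omega)\big)\qquad(j<n).$$

*Its defect is $\rho=(\iota_j-\lambda_j)_{j=0}^n$. For an array $V=(V_j(s,y))_{j=0}^n$, put*

$$\mathcal L(X,V)=\sum_{s,y}\lambda_n(s,y)f(y)+\langle\rho,V\rangle.$$

*Let $\mathcal V=\{V:\|V-\hat V\|_\infty\le2\Delta\}$. The score of $X$ is*

$$J(X)=\min_{V\in\mathcal V}\mathcal L(X,V)=\mathcal L(X,\hat V)-2\Delta\|\rho\|_1.$$

The weights $\kappa$ can be negative, so the inflows do not come from an MDP and backward induction does not apply. The next three lemmas replace it.

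**Lemma 9 (A good plan exists).** *Some plan $X^*$ has zero defect and satisfies $\mathcal L(X^*,V)\ge W-\delta$ for every $V$.*

This plan is a blurred copy of an optimal strategy. The proof is in Appendix A.3.

To execute a plan, define

$$I_j(s,z)=\sum_y\iota_j(s,y)\varphi(z-y),\qquad O_j(s,z)=\sum_y\lambda_j(s,y)\varphi(z-y).$$

The agent keeps a private position $\tilde z_j=\tilde z_0+z_j$, where $\tilde z_0$ is drawn with density $\sum_y\varphi(y)\varphi(\cdot-y)/N$. At stage $j$, in state $s$ and with private position $z$, it selects $y\in Y$ with probability

$$\frac{\lambda_j(s,y)\,\varphi(z-y)}{\max\{I_j(s,z),\,O_j(s,z)\}}\tag{2}$$

and plays $q_{j,s,y}$. With the remaining probability, or if the denominator vanishes, it follows the fallback from $(j,s,z)$ until the end.

**Lemma 10 (Plans can be executed).** *For every plan $X$, this strategy has expected payoff at least $J(X)-3\delta$.*

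The defect bounds the probability of falling back, and falling back costs only $\Delta$. The plan therefore need not be balanced to high precision. The proof is in Appendix A.4.

**Lemma 11 (A good plan can be found).** *A deterministic algorithm finds a plan with $J(X)\ge W-3\delta$, in which every $q_{j,s,y}$ is an explicit mixture of policies returned by the solver. It uses $243^mN\cdot\mathrm{poly}(n,|\Omega|,m,\log N)$ solver calls and operations, and evaluates $f$ only on $Y$.*

The search stays within $O(n\delta)$ of $\hat V$ and needs accuracy $\delta$. Its number of iterations thus depends on $\delta$ only through $\log N$. The proof is in Appendix A.5.

### 4.3 The Cost of Planning

**Theorem 12 (Planning for ESR).** *Under Assumptions 3 and 4, for every $\varepsilon\in(0,1)$, a deterministic algorithm computes an $\varepsilon$-optimal randomised switching policy over deterministic stationary policies returned by the solver. It also estimates $\mathrm{OPT}$ within $\varepsilon LH$. It evaluates $u$ at most $(C/\varepsilon)^m$ times and uses*

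$$(C/\varepsilon)^m\cdot\mathrm{poly}\big(|\mathcal S|,|\mathcal A|,m,\min(T,1/\varepsilon),\log(1/\varepsilon)\big)$$

*solver calls and real operations. The constant $C$ and the polynomial are absolute. Selecting the members during an episode has a cost of the same form and needs no access to $u$.*

The horizon is thus never raised to the power $m$. For arbitrarily long horizons, the cost is at most $(C/\varepsilon)^{m+O(1)}\,\mathrm{poly}(|\mathcal S|,|\mathcal A|)$. The lemmas are combined in Appendix A.6.

**Corollary 13 (Best switching over a given portfolio).** *Let $\Pi$ be a finite portfolio of deterministic stationary policies. At the cost stated in Theorem 12, one can compute a switching policy over $\Pi$ whose ESR is within $\varepsilon LH$ of the best switching policy over $\Pi$. Only the transitions and rewards of actions played by members of $\Pi$ are needed.*

To see this, restrict the actions at $s$ to $\{\pi(s):\pi\in\Pi\}$. The policies of the restricted MO-MDP are exactly the behaviours obtainable by switching over $\Pi$.

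## 5 Limits of Planning and of Pre-Training

**Theorem 14 (Utility evaluations).** *There is an absolute $c>0$ such that, for all $m\ge2$ and $\varepsilon\le10^{-3}$, the following holds in some MO-MDP with two actions, $O(2^m\log(1/\varepsilon))$ states and horizon $O(\log(1/\varepsilon))$. Consider a planner that accesses $u$ only by evaluation and returns a policy with no access to $u$. If that policy is $\varepsilon$-optimal with probability at least $1/2$ for every monotone 1-Lipschitz $u$, then the planner makes at least $(c/\varepsilon)^m/\log(1/\varepsilon)$ evaluations in the worst case.*

On these instances, the total cost in Theorem 12 is $(C'/\varepsilon)^m\,\mathrm{polylog}(1/\varepsilon)$ for an absolute $C'$. The two bounds therefore differ only in the constant in the base and in logarithms. The lower bound allows unlimited computation before $u$ is revealed. The proof is in Appendix A.7.

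Most of the exponent persists for an explicit concave utility.

**Proposition 15 (Max-min utility).** *Assume the Strong Exponential Time Hypothesis (SETH), and fix $m\ge2$ and $\zeta\in(0,1)$. In the usual discrete model of computation, no algorithm estimates $\mathrm{OPT}$ within $\varepsilon H$ for $u(\mathbf x)=\min_ix_i$ in time $(1/\varepsilon)^{m-1-\zeta}$ times a polynomial in the input length and $T$. This holds even for deterministic MO-MDPs.*

The proof is in Appendix A.8.

We now turn to pre-training. Call a portfolio *$\varepsilon$-universal* if the ESR switching rule over it is $\varepsilon$-optimal for every monotone Lipschitz utility. Here the members may be any deterministic history-dependent policies.

**Theorem 16 (Portfolio size for the ESR switching rule).** *There are absolute $c,C>0$ such that, for all $m\ge2$ and $\varepsilon\le10^{-3}$:*

*(i) every MO-MDP satisfying Assumption 3 has an $\varepsilon$-universal portfolio with at most $\exp((C/\varepsilon)^m)$ members;*

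*(ii) in the MO-MDP of Theorem 14, every $\varepsilon$-universal portfolio has at least $\exp((c/\varepsilon)^m)$ members.*

The rule values an action by what a single member can achieve after it. It can therefore reject an opportunity that later switching would have exploited, unless the portfolio already holds a member tailored to the utility. Part (ii) applies in particular to stationary portfolios. The proof is in Appendix A.9.

## 6 Conclusion and Future Work

In a known finite MO-MDP with bounded rewards, policies from a single-objective solver can be combined to optimise any Lipschitz utility under ESR to within $\varepsilon$. Up to a polynomial of fixed degree and the constant in the base, the cost is that of tabulating the utility. Making the greedy rule equally accurate for all utilities requires, in the worst case, an exponentially larger portfolio.

Our constants and polynomial degree are large, and we do not claim a practical gain when there are few objectives. Unlike the greedy rule, the algorithm needs a full transition model. It remains open whether the extra power of $1/\varepsilon$ for long horizons can be removed, and whether smooth utilities admit the exponent $m/2$ with a comparable dependence on the horizon.

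## References

[Abboud *et al.*, 2022] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), 2022.

[Altman, 1999] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[Bäuerle and Rieder, 2014] N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 39(1), 2014.

[Bertrand *et al.*, 2026] N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin, and M. Vardi. Categorizer automata for discounted-sum payoffs. arXiv:2608.26763, 2026.

[Chouaki *et al.*, 2026] F. Chouaki, A. Beynier, N. Maudet, and P. Viappiani. Optimising non-linear utilities in MORL via mixtures of pre-trained policies. 2026.

[de Farias and Van Roy, 2003] D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 51(6), 2003.

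[Jaggi, 2013] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[Kämmerer, 2014] L. Kämmerer. Reconstructing multivariate trigonometric polynomials from samples along rank-1 lattices. In *Approximation Theory XIV*. Springer, 2014.

[Kolmogorov and Tikhomirov, 1959] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2), 1959.

[Krylov, 2000] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 117, 2000.

[Kushner and Dupuis, 2001] H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, 2001.

[Lasserre *et al.*, 2008] J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM Journal on Control and Optimization*, 47(4), 2008.

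[Lazzati and Metelli, 2025] F. Lazzati and A. M. Metelli. Imitation learning as return distribution matching. arXiv:2509.12026, 2025.

[Li and Deshpande, 2011] J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. In *FOCS*, 2011.

[Nesterov, 2005] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

[Papadimitriou and Yannakakis, 2000] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[Peng *et al.*, 2025] N. Peng, M. Tian, and B. Fain. Multi-objective reinforcement learning with nonlinear preferences: Provable approximation for maximizing expected scalarized return. In *AAMAS*, 2025.

[Roijers *et al.*, 2013] D. M. Roijers, P. Vamplew, S. Whiteson, and R. Dazeley. A survey of multi-objective sequential decision-making. *JAIR*, 48, 2013.

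[Röpke *et al.*, 2023] W. Röpke, C. F. Hayes, P. Mannion, E. Howley, A. Nowé, and D. M. Roijers. Distributional multi-objective decision making. In *IJCAI*, 2023.

[Thakoor *et al.*, 2022] S. Thakoor, M. Rowland, D. Borsa, W. Dabney, R. Munos, and A. Barreto. Generalised policy improvement with geometric policy composition. In *ICML*, 2022.

[Vamplew *et al.*, 2009] P. Vamplew, R. Dazeley, E. Barker, and A. Kelarev. Constructing stochastic mixture policies for episodic multiobjective reinforcement learning tasks. In *AI 2009*, 2009.

## A Proofs

### A.1 Proof of Lemma 6

Let $\xi_t$ indicate that step $t$ is marked, and let $N_t=\sum_{i<t}\xi_i$. Let $\tau$ be the first $t$ with $N_t=n$, so that $\mathbb E\tau=n/p$. Put

$$\hat{\mathbf G}=\sum_{t<\tau}\frac{\xi_t}{p}\,w(N_t/p)\,\mathbf r_t.$$

Then $z_n=\hat{\mathbf G}/2H\bmod1$. We claim that every policy, even one that observes past marks, satisfies

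$$\mathbb E\|\mathbf G-\hat{\mathbf G}\|_\infty\le11\eta H.\tag{3}$$

For an integer $t_0\ge0$ we have $\sum_{t\ge t_0}w(t)\le w(t_0)H\le H^2/(t_0+1)$. Our parameters satisfy $n/p=T$ or $n/p\ge H/\eta$, so $\sum_{t\ge n/p}w(t)\le\eta H$. This proves (3) when $p=1$.

Suppose that $p<1$, so that $n/p=H/\eta$. The process $t-N_t/p$ is a martingale whose increments have variance at most $1/p$. Let $a=\lceil\max_{t\le\tau}|t-N_t/p|\rceil$. Doob's inequality gives $\mathbb Ea\le2\sqrt n/p+1$. Now write

$$\mathbf G-\hat{\mathbf G}=\sum_{t\ge\tau}w(t)\mathbf r_t+\sum_{t<\tau}\big(w(t)-w(N_t/p)\big)\mathbf r_t+\sum_{t<\tau}\Big(1-\frac{\xi_t}p\Big)w(N_t/p)\mathbf r_t.$$

- The first sum has norm at most $\eta H+a$, because $\tau\ge n/p-a$.
- Extend $w$ by $1$ to negative times. By monotonicity, the second sum has norm at most $\sum_{t\ge0}(w(t-a)-w(t+a))\le2a$.
- The third is a stopped martingale with mean squared Euclidean norm at most $m\,\mathbb E\tau/p=mn/p^2$.

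The expected total is at most $\eta H+10\sqrt{mn}/p$. Since $\sqrt{mn}/p=\sqrt{m/n}\,H/\eta\le\eta H$, we obtain (3).

Consequently $|\mathbb Eu(\mathbf G)-2LH\,\mathbb Ef(z_n)|\le11\eta LH$ under every policy, which gives the second assertion. For the first, take any policy. Given the history at the start of stage $j$, the law of the next marked pair lies in $Q_{s_j}$. Hence $V_j^*(s_j,z_j)$ is a supermartingale and $\mathbb Ef(z_n)\le W$. ∎

### A.2 Proof of Lemma 7

Let $R=K\sqrt m$ and $F_r=\{k\in\mathbb Z^m:\|k\|_2\le r\}$. The unit cubes centred on $F_r$ cover the ball of radius $r-\sqrt m/2$ and lie in the ball of radius $r+\sqrt m/2$. A ball of radius $r$ has volume at most $(r\sqrt{2\pi e/m})^m$. Hence

$$|F_{6R}|\le(27K)^m,\qquad|F_{3R}|\le7^m|F_R|.$$

**The lattice.** Take a prime $N$ with $|F_{6R}|<N\le2|F_{6R}|$; in particular $N>6R$. Choose $d_1,\dots,d_m\in\mathbb Z_N$ in turn so that $k\cdot d\not\equiv0\pmod N$ for all non-zero $k\in F_{6R}$. This is possible because each $k$ whose last non-zero coordinate is $i$ forbids exactly one value of $d_i$.

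Let $Y=\{jd/N\bmod1:0\le j<N\}$. For non-zero $k\in F_{6R}$, the character $e^{2\pi\mathrm ik\cdot x}$ sums to zero on every translate of $Y$. Therefore:

(Q) *The average over any translate of $Y$ of a trigonometric polynomial with frequencies in $F_{6R}$ equals its integral.*

**The blurring kernel.** Let $b=\lceil\log_4(2m)\rceil$. Then $2m\le4^b$ and $b^2\le\frac94\,2^{b-1}\le4\sqrt m$, so $b\le R$. Define

$$a(x)=\prod_i(1-K|x_i|)_+,\qquad\chi(k)=\big(1-\|k\|_2^2/R^2\big)_+^b.$$

Let $g$ be the function with Fourier coefficients $\chi(k)\hat a(k)$, and put $\varphi=g^2/\|g\|_2^2$. This is an even probability density with frequencies in $F_{2R}$.

Parseval's identity applied to the gradient of $a$ gives

$$\sum_k\|k\|_2^2\,\hat a(k)^2=\frac{3R^2}{4\pi^2}\|a\|_2^2.$$

So at least half of $\sum_k\hat a(k)^2$ lies in the region $\|k\|_2^2\le R^2/2$, where $\chi\ge2^{-b}$. Thus $\|g\|_2^2\ge4^{-b}\|a\|_2^2/2$.

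Multiplication by $e^{2\pi\mathrm ix_i}-1$, which has modulus $2|\sin\pi x_i|$, acts on Fourier coefficients as a finite difference $\nabla_i$. Since $a$ vanishes unless $|x_i|\le1/K$, we have $\|\nabla_i^l\hat a\|_2\le(2\pi/K)^l\|a\|_2$.

Along a coordinate line, $\chi$ is either zero or of the form $t\mapsto(c-t^2/R^2)_+^b$ with $0<c\le1$. This function has a Lipschitz derivative of order $b-1$. On its support it agrees with a polynomial of degree $2b$ that is bounded by $1$ on $[-R,R]$. Markov's inequality for polynomials gives $|\nabla_i^l\chi|\le(4b^2/R)^l\le(16/K)^l$ for $l\le b$. By the discrete Leibniz rule,

$$\|\nabla_i^b(\chi\hat a)\|_2\le\big((2\pi+16)/K\big)^b\|a\|_2\le\delta^b\|a\|_2.$$

Put $h(x)=\sum_i(2\sin\pi x_i)^{2b}$, so that $h(x)\ge(4\|x\|)^{2b}$. Parseval's identity now gives

$$\int h\varphi\le2m\,4^b\delta^{2b}\le(4\delta)^{2b}.$$

Jensen's inequality yields (a) on $\mathbb T^m$. The frequencies of $\varphi$ and $h\varphi$ lie in $F_{3R}$, so (Q) yields (a) on $Y$ as well.

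**The interpolation kernel.** Let $D_r(x)=\sum_{k\in F_r}e^{2\pi\mathrm ik\cdot x}$ and $\kappa=D_{3R}D_R/(N|F_R|)$. The frequencies of $N\kappa$ lie in $F_{4R}$. Its Fourier coefficient at every $k\in F_{2R}$ is $1$, because $k-F_R\subset F_{3R}$. Convolution with $N\kappa$ therefore fixes $\varphi$, and (Q) turns this identity into (b). By Cauchy–Schwarz and (Q),

$$\sum_y|\kappa(y-x)|\le\sqrt{|F_{3R}|/|F_R|}\le3^m.$$

**Computation.** The vector $d$ is found by listing $F_{6R}$ and marking the forbidden values. The coefficients of $a$ are explicit products of squared sinc functions. Each of $g$, $D_R$ and $D_{3R}$ is evaluated on a translate of $Y$ by one discrete Fourier transform of length $N$, which takes $O(N\log N)$ operations. ∎

### A.3 Proof of Lemma 9

Run an optimal strategy of the staged problem, with choices $q_j\in Q_{s_j}$. Define

$$\lambda_j(s,y)=\frac1N\,\mathbb E\big[\mathbf 1\{s_j=s\}\,\varphi(y-z_j)\big],\qquad\lambda_j(s,y)\,q_{j,s,y}=\frac1N\,\mathbb E\big[\mathbf 1\{s_j=s\}\,\varphi(y-z_j)\,q_j\big].$$

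Choose $q_{j,s,y}\in Q_s$ arbitrarily if $j=n$ or $\lambda_j(s,y)=0$. This is a plan, by Lemma 7(a) and the convexity of $Q_s$.

Clearly $\iota_0=\lambda_0$. By Lemma 7(b),

$$\sum_y\varphi(y-z_j)\,\kappa\big(y'-y-v_j(\omega_j)\big)=\varphi(y'-z_{j+1}),$$

so $\iota_{j+1}=\lambda_{j+1}$. The defect vanishes. Finally, Lemma 7(a) gives $\sum_{s,y}\lambda_n(s,y)f(y)\ge\mathbb Ef(z_n)-\delta=W-\delta$. ∎

### A.4 Proof of Lemma 10

For an array $V$, define vectors in $\mathbb R^\Omega$ by $c^V_{n,y}(\omega)=f(y)$ and

$$c^V_{j,y}(\omega)=\sum_{s',y'}P(s'\mid\omega)\,\kappa\big(y'-y-v_j(\omega)\big)\,V_{j+1}(s',y')\qquad(j<n).$$

Rearranging Definition 8 gives

$$\mathcal L(X,V)=\langle\iota_0,V_0\rangle+\sum_{j=0}^n\sum_{s,y}\lambda_j(s,y)\big[\langle q_{j,s,y},c^V_{j,y}\rangle-V_j(s,y)\big].\tag{4}$$

**The execution is dominated by the plan.** By Lemma 7(b),

$$I_{j+1}(s',z)=\sum_{s,y,\omega}\lambda_j(s,y)\,q_{j,s,y}(\omega)\,P(s'\mid\omega)\,\varphi\big(z-y-v_j(\omega)\big).\tag{5}$$

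We claim that the density of $(s_j,\tilde z_j)$, restricted to the event that no fallback has yet occurred, is at most $I_j$. For $j=0$ it equals $I_0$. If the claim holds at $j$, then (2) shows that the density of being at $(s,z)$ and selecting $y$ is at most $\lambda_j(s,y)\varphi(z-y)$. Equation (5) then gives the claim at $j+1$.

The probability of falling back at stage $j$ is therefore at most $\sum_s\int(I_j-O_j)_+\le\|\rho_j\|_1$.

**The payoff.** Let $\bar V_j(s,x)=\int V_j^*(s,z)\varphi(z-x)\,dz$. Then $|\bar V-V^*|\le\delta$, so (1) gives $|\bar V-\hat V|\le\Delta$ on $Y$. Hence

$$\mathcal L(X,\bar V)\ge J(X)+\Delta\|\rho\|_1.\tag{6}$$

For $j<n$ and $q\in Q_s$, consider the Bellman gap

$$e_j(s,z,q)=V_j^*(s,z)-\sum_{\omega,s'}q(\omega)P(s'\mid\omega)\,V_{j+1}^*\big(s',z+v_j(\omega)\big)\ \ge\ 0.$$

By Lemma 7(b), $\int e_j(s,z,q)\varphi(z-y)\,dz=\bar V_j(s,y)-\langle q,c^{\bar V}_{j,y}\rangle$.

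Telescope $V^*$ along the private positions up to the fallback, and apply (1) from there on. Since the gaps are non-negative, the density bound gives

$$\mathbb EV_0^*(s_0,\tilde z_0)-\mathbb Ef(\tilde z_n)\le\sum_{j<n}\sum_{s,y}\lambda_j(s,y)\big[\bar V_j(s,y)-\langle q_{j,s,y},c^{\bar V}_{j,y}\rangle\big]+\Delta\|\rho\|_1.$$

By (4) and $|f-\bar V_n|\le\delta$, the double sum is at most $\langle\iota_0,\bar V_0\rangle-\mathcal L(X,\bar V)+\delta$. Also $\mathbb EV_0^*(s_0,\tilde z_0)=\langle\iota_0,\bar V_0\rangle$. Together with (6), this gives $\mathbb Ef(\tilde z_n)\ge J(X)-\delta$.

The true final position is $z_n=\tilde z_n-\tilde z_0$, and $\mathbb E\|\tilde z_0\|\le2\delta$ by Lemma 7(a). Since $f$ is 1-Lipschitz, the lemma follows. ∎

### A.5 Proof of Lemma 11

Set

$$\alpha=\frac{\delta}{(n+1)(2+\log(|\mathcal S|N))},\quad B=8\cdot3^m\Delta,\quad\Gamma=\frac{(n+1)|\Omega|B^2}{\alpha},\quad\beta=\frac{\delta^2}{64(n+1)^2B^2|\Omega|}.$$

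**A smooth potential.** For $V\in\mathcal V$, let

$$g^V_j(s,y)=\max_{q\in Q_s}\Big[\langle q,c^V_{j,y}\rangle-\frac\alpha2\|q\|_2^2\Big]-V_j(s,y),\qquad\Phi(V)=\langle\iota_0,V_0\rangle+\alpha\sum_{j=0}^n\log\sum_{s,y}e^{g_j^V(s,y)/\alpha}.$$

The maximisers $q_{j,s,y}$ and the weights $\lambda_j\propto e^{g_j^V/\alpha}$ form a plan $X(V)$. Let $\rho$ be its defect.

Take $V'\in\mathcal V$, put $E=V'-V$, and let

$$a_{j,s,y}(\omega)=c^{V'}_{j,y}(\omega)-c^V_{j,y}(\omega)-E_j(s,y).$$

Since $\|E\|_\infty\le4\Delta$, Lemma 7(c) gives $\|a_{j,s,y}\|_\infty\le B$. In particular, $\Phi$ varies by at most $(n+2)B$ on $\mathcal V$. For $\theta\in[0,1]$, strong concavity of the inner problem gives

$$g_j^{V+\theta E}(s,y)\le g_j^V(s,y)+\theta\langle q_{j,s,y},a_{j,s,y}\rangle+\frac{\theta^2|\Omega|B^2}{2\alpha}.$$

Insert this into $\Phi$ and apply Hoeffding's lemma to each logarithm, which adds at most $\theta^2B^2/2\alpha$ for each $j$. By (4), the linear terms sum to $\theta\langle\rho,E\rangle$. Hence

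$$\Phi(V+\theta E)\le\Phi(V)+\theta\langle\rho,E\rangle+\theta^2\Gamma.\tag{7}$$

**The inner problems.** We use the following guarantee [Jaggi, 2013, Theorem 1]. For a concave function with $\alpha$-Lipschitz gradient on a compact convex set of Euclidean diameter $D$, the Frank–Wolfe method has error at most $2\alpha D^2/(i+2)$ after $i\ge1$ linear maximisations.

Here $D^2\le2$. So $O(1/\beta)$ solver calls give an explicit mixture $\tilde q_{j,s,y}$ whose value $\tilde g_j(s,y)$ is within $\alpha\beta$ of $g^V_j(s,y)$. Let $\tilde X$ be the plan with these choices and weights $\tilde\lambda_j\propto e^{\tilde g_j/\alpha}$, and let $\tilde\rho$ be its defect.

Strong concavity gives $\|\tilde q-q\|_2\le\sqrt{2\beta}$. Also $\|\tilde\lambda_j-\lambda_j\|_1\le e^\beta-1\le2\beta$. The arrays $\tilde\lambda_j\tilde q_j$ and $\lambda_jq_j$ are thus within $4\sqrt{\beta|\Omega|}$ in $\ell_1$. By (4), for every $E$ as above,

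$$|\langle\tilde\rho-\rho,E\rangle|\le4(n+1)B\sqrt{\beta|\Omega|}=\delta/2.\tag{8}$$

Exponential weights satisfy $\langle\tilde\lambda_j,\tilde g_j\rangle\ge\max\tilde g_j-\alpha\log(|\mathcal S|N)$. Each bracket in (4) is at least $\tilde g_j(s,y)$ for the plan $\tilde X$, and at most $\tilde g_j(s,y)+2\alpha$ for any plan. Lemma 9 and the choice of $\alpha$ therefore give

$$\mathcal L(\tilde X,V)\ge\mathcal L(X^*,V)-\delta\ge W-2\delta.\tag{9}$$

**The algorithm.** Start with $V=\hat V$ and repeat the following steps.

1. Compute $\tilde X$ and $\tilde\rho$. Put $V'=\hat V-2\Delta\,\mathrm{sign}(\tilde\rho)$, so that $\mathcal L(\tilde X,V')=J(\tilde X)$.
2. If $\langle\tilde\rho,V-V'\rangle\le\delta$, return $\tilde X$.
3. Otherwise replace $V$ by $V+\theta(V'-V)$, where $\theta=\delta/4\Gamma\le1$.

The iterates stay in $\mathcal V$. At termination, (9) gives $J(\tilde X)\ge\mathcal L(\tilde X,V)-\delta\ge W-3\delta$.

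In every other iteration, (8) gives $\langle\rho,V'-V\rangle\le-\delta/2$. By (7), $\Phi$ then decreases by at least $\delta^2/16\Gamma$. So there are at most $1+16(n+2)B\Gamma/\delta^2$ iterations.

**The cost.** We have $B/\delta=16\cdot3^m(n+1)$ and $\delta/\alpha=(n+1)(2+\log(|\mathcal S|N))$. The number of iterations is therefore $27^m\,\mathrm{poly}(n,|\Omega|,\log N)$, and $1/\beta=9^m\,\mathrm{poly}(n,|\Omega|)$.

One iteration solves $(n+1)|\mathcal S|N$ inner problems. It computes $c^V$ and the inflows through $O(n|\Omega|)$ convolutions on the cyclic group $Y$, each by a fast Fourier transform. Multiplying these counts gives the stated bound. ∎

### A.6 Proof of Theorem 12

Take $\eta=\varepsilon/44$ and $K=\lceil552/\varepsilon\rceil$, so that $\delta\le\varepsilon/24$. Lemmas 10 and 11 give a strategy with expected payoff at least $W-6\delta$. By Lemma 6, its implementation loses at most $(22\eta+12\delta)LH\le\varepsilon LH$.

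The same lemmas show that $|J(X)-W|\le3\delta$ and $|\mathrm{OPT}-2LHW|\le11\eta LH$. So $2LH\,J(X)$ is the required estimate.

We have $N\le2(27K)^m$, and $n$ is polynomial in $m$ and $\min(T,1/\varepsilon)$. The cost and the number of evaluations now follow from Lemma 11.

During execution, computing (2) takes $N\,\mathrm{poly}(m,\log N)$ operations per stage, after which a member is drawn from a stored mixture. The offset $\tilde z_0$ is the sum of a draw from $\varphi/N$ on $Y$ and an independent draw from the density $\varphi$. For the latter, take $x$ uniform on $\mathbb T^m$ and return $x+y$ with probability $\varphi(x+y)/N$, for $y\in Y$. ∎

### A.7 Proof of Theorem 14

**The MO-MDP.** Let $\ell$ be the largest integer for which $\sigma=2^{-\ell}/3$ exceeds $32\varepsilon$. Then $\ell\ge3$ and $1/(192\varepsilon)\le2^\ell<1/(96\varepsilon)$. Take $\gamma=1/2$ and $T=\ell+1$, so that $\varepsilon H<\sigma/16$. Define the invertible linear map

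$$M\xi=\xi_m\mathbf 1+\sum_{i<m}\xi_i(\mathbf e_i-\mathbf e_{i+1}).$$

At step $0$ the agent receives no reward and chooses between *keep* and *delegate*. At each step $t=1,\dots,\ell$, the state records this choice, the time, and a fresh vector $\xi^t$ of $m$ independent fair bits. The reward is $(\mathbf 1+M\xi^t)/3\in[0,1]^m$. Actions at these steps have no effect, and the last step is modified as follows.

- After *keep*, the agent's binary action replaces the first bit of $\xi^\ell$ in the reward.
- After *delegate*, the $m$-th bit of $\xi^\ell$ equals $1$ with probability $7/8$.

The return is a constant vector plus $\sigma Mk$, where $k=\sum_t2^{\ell-t}\xi^t$. Group the $2^{\ell m}$ possible returns into $D=2^{\ell m-1}$ pairs that differ only in the lowest bit of $k_1$. Write $\bar x$ for the average of the coordinates of $x$. It equals a constant plus $\sigma k_m$, so it is the same at both points of a pair.

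**The utilities.** Choose one *preferred* point in each pair. On the possible returns, set

$$u(x)=\frac{\bar x}{2}+\frac\sigma2\,\mathbf 1\{x\text{ is preferred}\}.$$

We claim that $u(x)-u(x')\le\max_i(x_i-x_i')_+$ for distinct $x,x'$. If the right side is positive, it is at least $\sigma$ and at least $\bar x-\bar x'$, which suffices. Otherwise $x\le x'$ coordinatewise, so $\bar x\le\bar x'-\sigma$, which again suffices. Hence

$$u(z)=\min_x\big[u(x)+\max_i(z_i-x_i)_+\big]\tag{10}$$

is a monotone 1-Lipschitz extension to $\mathbb R^m$.

After *keep*, the pair is uniformly distributed and the agent picks one of its points. Call the probability of picking the preferred point, conditional on *keep*, the *accuracy* of the policy. For a constant $u_0$, keeping with accuracy $a$ has ESR $u_0+a\sigma/2$. Delegating has ESR $u_0+(\frac38+\frac12)\sigma/2$. The optimum is $u_0+\sigma/2$.

Since $\varepsilon H<\sigma/16$, an $\varepsilon$-optimal policy must keep with positive probability and have accuracy above $7/8$.

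Now choose the preferred points independently and uniformly. The accuracy of a fixed policy is an average of $D$ independent variables in $[0,1]$, each with mean $1/2$. By Hoeffding's inequality,

$$\Pr(\text{accuracy}\ge3/4)\le e^{-D/8}.\tag{11}$$

**Counting.** For fixed $z$, the value (10) has at most $4D$ possibilities as the preferred points vary. With its random seed fixed, a planner that makes at most $Q$ evaluations therefore has at most $(4D)^Q$ possible outputs. By (11), success with probability $1/2$ requires $(4D)^Qe^{-D/8}\ge1/2$.

Since $D\ge32$ and $\log(4D)\le m\log(1/\varepsilon)$, we obtain

$$Q\ge\frac{D}{16\log(4D)}\ge\frac{(192\varepsilon)^{-m}}{32m\log(1/\varepsilon)}\ge\frac{(1536\varepsilon)^{-m}}{\log(1/\varepsilon)}.\qquad∎$$

### A.8 Proof of Proposition 15

Abboud *et al.* [2022] prove the following under SETH. For every $\zeta'>0$ there is $\zeta''>0$ such that Subset Sum with $n$ items and target $\Theta$ cannot be solved in time $O(\Theta^{1-\zeta'}2^{\zeta''n})$.

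Take an instance whose items are at most $\Theta$. Let $d=m-1$ and $b=\lfloor\Theta^{1/d}\rfloor+1$, and let $a_i\in\{0,\dots,b-1\}^d$ be the vector of base-$b$ digits of item $i$.

A subset sums to $\Theta$ exactly when its digit vectors sum to some $x\in\{0,\dots,n(b-1)\}^d$ with $\sum_kx_kb^{k-1}=\Theta$. Each coordinate of such an $x$ is determined modulo $b$ by the earlier ones. So there are at most $n^d$ candidates, and they can be listed in polynomial time.

For each candidate $x$, build a chain of $n$ steps with $\gamma=1$. At step $i$ the agent chooses $e=a_i-x/n$ or $e=-x/n$, and receives

$$\frac12\mathbf 1+\frac1{2db}\Big(e_1,\dots,e_d,\,-\sum_ke_k\Big)\in[0,1]^m.$$

The return is $\frac n2\mathbf 1+\frac1{2db}\mathbf k$, where $\mathbf k$ is an integer vector whose coordinates sum to zero. It has $\mathbf k=0$ exactly when the chosen digit vectors sum to $x$. Hence $\mathrm{OPT}=n/2$ if such a subset exists, and $\mathrm{OPT}\le n/2-1/(2db)$ otherwise.

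Accuracy $\varepsilon=1/(5dbn)$ separates the two cases. An algorithm as in the statement would thus solve Subset Sum in time $\Theta^{1-\zeta/d}\,\mathrm{poly}(n,\log\Theta)$, a contradiction. ∎

### A.9 Proof of Theorem 16

**(i)** We use the counting argument of Kolmogorov and Tikhomirov [1959]. Normalise so that $L=1$ and $u(\mathbf 0)=0$. Take a regular grid on $[0,H]^m$ with spacing at most $\varepsilon H/8$ and at most $(10/\varepsilon)^m$ points. Round the values of $u$ on the grid down to multiples of $\varepsilon H/8$.

Rounded values at adjacent grid points differ by at most one unit, so at most $3^{(10/\varepsilon)^m}$ patterns occur. Two utilities with the same pattern differ by at most $\varepsilon H/4$ everywhere.

For each pattern, store a deterministic $(\varepsilon/2)$-optimal policy for one utility with that pattern. Every utility then has an $\varepsilon$-optimal member in the portfolio.

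The rule does at least as well as its best member, by the argument behind Corollary 17 of Chouaki *et al.* [2026]. Indeed, let $U_t$ be the largest conditional expected utility obtainable by following one member from time $t$ onwards. The member selected at time $t$ is still available at time $t+1$, so $U_t$ is a bounded submartingale under the rule. It converges to $u(\mathbf G)$, and hence $\mathbb Eu(\mathbf G)\ge\mathbb EU_0$.

**(ii)** Use the MO-MDP of Appendix A.7, and let $\Pi$ be $\varepsilon$-universal. For the linear utility $\bar x/2$, keeping loses $3\sigma/16>\varepsilon H$. So some member of $\Pi$ delegates.

Suppose that $|\Pi|<e^{D/8}$. By (11) and a union bound, the preferred points can be chosen so that every member that keeps has accuracy below $3/4$. For the corresponding utility, a delegating member is strictly better at step $0$ than every member that keeps. The rule therefore delegates and loses $\sigma/16>\varepsilon H$, a contradiction.

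Thus $|\Pi|\ge e^{D/8}\ge\exp\big((768\varepsilon)^{-m}\big)$. ∎
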